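\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Analysis of the TruPreTar Mechanism\\ for Bike Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bike sharing platform can rebalance its fleet by paying riders to park where bicycles are needed. The TruPreTar mechanism of Lv et al.\ (2020) does this under a total budget, and never pays more for a task than its predicted revenue. In this paper, we give a short, self-contained proof of its guarantees by reading the mechanism, unchanged, as a descending price clock. We show that it is truthful, budget feasible, individually rational and polynomial-time. If some task is refused for lack of budget, the revenue exceeds the budget minus the value of that task. If none is, the revenue is at least half of the optimum. The proof needs neither Myerson's lemma nor an auxiliary greedy algorithm. We also show, with two users and two tasks, that no deterministic mechanism that is truthful and individually rational for both users and platform beats the factor $2$. The earlier lower bound was $\sqrt2$.
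\end{abstract}

\section{Introduction}

Shared bicycles accumulate where trips end, which is often not where the next trips begin. A platform can correct this by buying small detours from its riders. A rider's cost for a detour is private, the platform's budget is limited, and no detour is worth more to the platform than the revenue it is predicted to bring. Lv et al.\ (2020) modeled this as a reverse auction on a bipartite graph and proposed the mechanism TruPreTar. Their design was inspired by the auction with variable reserve prices of Zhang, Wu, and Bei (2018).

Two routes to truthfulness are common for such auctions. The first checks that the allocation is monotone and that the payments are thresholds, and then applies the characterization of Myerson (1981). Singer (2010) took this route for budget feasible mechanisms, and so did Lv et al. The second presents the mechanism as a clock auction, in which a bid only decides when the bidder leaves. This route was developed by Milgrom and Segal (2020) and applied to budgeted procurement by Balkanski et al.\ (2022). Trading with a bidder at the moment she becomes indispensable is the clinching idea of Ausubel (2004). Bikhchandani et al.\ (2011) extended it to matroids, and Peis and Rieken (2024) simplified their analysis.

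The matroid results, however, concern a matroid fixed in advance, with no budget and no price caps. In TruPreTar the set of tasks grows while the price falls, and its growth depends on the money already spent.

In this paper, we show that the second route still works and that it also shortens the revenue analysis. It rests on one fact: between two rounds, the mechanism can do without any single user. Our contributions are the following.
\begin{itemize}
\item We prove this fact by one exchange of matchings and deduce three clock rules. The four properties in the main theorem of Lv et al.\ follow in a few lines each (Theorem~\ref{thm:main}).
\item We read both of their revenue guarantees off the same rules (Theorems~\ref{thm:tight} and~\ref{thm:suff}). For a sufficient budget we get slightly more: the optimum is at most the revenue plus the total payment.
\item We raise their lower bound for deterministic, truthful and individually rational mechanisms from $\sqrt2$ to the tight value $2$, using a smaller instance (Theorem~\ref{thm:lower}).
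\end{itemize}
The only outside result we use is that a maximum matching in a bipartite graph can be found in polynomial time (Hopcroft and Karp 1973).

\section{Model}

We use the model of Lv et al. A public bipartite graph $G=(N,T,E)$ joins each user $i\in N$ to the tasks $j\in T$ that she can perform. Task $j$ has a public value $r_j\ge0$, and the platform has a budget $B\ge0$. User $i$ has a private cost $c_i\ge0$ and submits a bid $b_i$. A mechanism returns a matching $M\subseteq E$ and a payment $p_i$ for each matched user. A matched user has utility $p_i-c_i$. Any other user has $p_i=0$ and utility $0$. Four properties are required.
\begin{itemize}
\item \emph{Incentive compatibility}: whatever the other bids are, $b_i=c_i$ maximizes the utility of $i$.
\item \emph{Individual rationality}, for users and platform: $b_i\le p_i\le r_j$ for every $(i,j)\in M$.
\item \emph{Budget feasibility}: $\sum_i p_i\le B$.
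\item \emph{Computational efficiency}: the running time is polynomial.
\end{itemize}
The revenue is $R=\sum_{(i,j)\in M}r_j$. Let $\OPT$ be the largest revenue of a matching whose edges all satisfy $b_i\le r_j$. This benchmark ignores the budget, so it is at least the budget-constrained optimum.

\subsection{Comparison with the Existing Analysis}

The only earlier analysis of TruPreTar that we know is the original one. Our theorems are numbered as they are there.

\paragraph{Truthfulness.} The original proof verifies monotonicity and both sides of the threshold condition, and then invokes Myerson's lemma. It tacitly assumes that no indispensable user is left unhired after a round. We prove that assumption, by a classical alternating path argument (Berge 1957). The standard clock argument then replaces all three verifications and the lemma.

\paragraph{Tight budget.} The original proof carries a chain of inequalities from an admitted task to the first refused one. We need only the failed budget test itself.

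\paragraph{Sufficient budget.} The original proof introduces a greedy algorithm, invokes a separate lemma for its ratio, and shows that one of its executions reproduces TruPreTar. We charge each lost task directly to a payment, a familiar device in the analysis of posted prices.

\medskip
Our arguments for budget feasibility, individual rationality and running time are compact versions of the original ones.

\section{Mechanism Design of TruPreTar}

\begin{mydef}
A matching in a graph of users and tasks is \emph{right-perfect} if it covers every task. It \emph{avoids} the users that it does not cover. A user is \emph{critical} if no right-perfect matching avoids her.
\end{mydef}

TruPreTar goes through users and tasks from the most expensive to the cheapest. It keeps a working graph $G'$, whose task set $T'$ consists of the tasks admitted but not yet assigned. It also keeps a price $P$ and the unspent budget $B'$.

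\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: TruPreTar} (Lv et al.\ 2020)

\smallskip
Give each user the key $v_i=b_i$ and each task the key $v_j=r_j$. List $N\cup T$ by decreasing key, with tasks before users when keys are equal. Start with $M$ and $G'$ empty and $B'=B$. For each $e$ in the list, perform \emph{round $e$}:
\begin{enumerate}
\item If $e$ is a task $j$, consider extending $G'$ by $j$, its unmatched neighbors $i$ with $b_i\le r_j$, and the edges from $j$ to them. The \emph{matching test} asks that the extension have a right-perfect matching. The \emph{budget test} asks that $(|T'|+1)\,r_j\le B'$. If both are passed, \emph{admit} $j$: replace $G'$ by the extension and set $P\leftarrow r_j$. Otherwise end the round.
\item If $e$ is a user $i$ of $G'$ who is not critical, delete her and set $P\leftarrow b_i$.
\item Scan the users of $G'$ once. When the scanned user $i$ is critical, take an edge $(i,j)$ of some right-perfect matching and \emph{hire} $i$ for $j$: add $(i,j)$ to $M$, set $p_i\leftarrow P$ and $B'\leftarrow B'-P$, and delete $i$ and $j$ from $G'$.
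\end{enumerate}}}
\medskip

The remaining ties, and the choices in Step 3, are settled by orders fixed independently of the bids. These orders may be random; our statements hold for each outcome.

For a walk-through, let $B=10$, let users $x,y$ bid $4,1$, and let tasks $s,t$ have values $5,3$. The edges are $(x,s)$, $(y,s)$ and $(y,t)$, and the list is $s,x,t,y$. Task $s$ is admitted, and neither user is critical. Then $x$ is deleted, so $y$ becomes critical and is hired for $s$ at price $4$. Task $t$ has no neighbor left and is lost. Its value is below the payment to $y$, which is the observation behind Theorem~\ref{thm:suff}.

\section{Analysis of TruPreTar}

\begin{lem}\label{lem:inv}
The graph $G'$ always has a right-perfect matching, and between rounds it has no critical user.
\end{lem}

\begin{proof}
Each of the three steps preserves the existence of a right-perfect matching. For the second claim, we show that hiring $i$ for $j$ does not change which other users are critical. A single scan then hires them all.

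A user who can be avoided after the hire could be avoided before it: add back $(i,j)$. Conversely, let $\nu$ be any right-perfect matching before the hire, and superimpose on it a right-perfect matching $\mu$ containing $(i,j)$. Every task gets degree two and every user degree at most two. So the component of $(i,j)$ is a cycle (possibly a doubled edge) or a path with users at both ends. On a path, we could match each task to its neighbor on the side away from $i$ and keep $\nu$ elsewhere, thus avoiding the critical user $i$. Hence it is a cycle. Using $\mu$ on the cycle and $\nu$ elsewhere gives a right-perfect matching that contains $(i,j)$ and avoids the same users as $\nu$. These users can therefore still be avoided after the hire.
\end{proof}

Call a user \emph{active} from the start until she is hired or her own round begins. The next lemma says that TruPreTar is a clock auction whose price in round $e$ is $v_e$.

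\begin{lem}[Clock rules]\label{lem:clock}
\leavevmode
\begin{enumerate}
\item[(a)] The users joined to a task $j$ in Step 1 are its active neighbors in $G$. If there is at least one, $j$ passes the matching test.
\item[(b)] Only active users are hired, and those hired in round $e$ are paid $v_e$.
\item[(c)] Every admitted task is eventually assigned.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The condition $b_i\le r_j$ says exactly that $i$ comes after $j$ in the list. If $i$ is an active neighbor, add $(i,j)$ to a right-perfect matching of $G'$ that avoids $i$. One exists by Lemma~\ref{lem:inv}.

(b) Users enter $G'$ only while active. By Lemma~\ref{lem:inv}, a user still there when her round begins is deleted at once. By the same lemma, a round can hire only if Step 1 or 2 has changed $G'$, and such a change sets $P=v_e$.

(c) As just seen, $G'$ ends with no users. It has a right-perfect matching, so it ends with no tasks.
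\end{proof}

\begin{lem}\label{lem:ic}
In TruPreTar, bidding one's cost is a dominant strategy.
\end{lem}

\begin{proof}
Fix a user $i$ and the other bids. By rule (a), no round before her own depends on $b_i$. These rounds therefore proceed as in the \emph{reference run}, in which she is last in the list. (Formally, give her a bid below all other keys; the two lemmas above hold for any real bids.) By rule (b), she cannot be hired from her own round on.

So if the reference run does not hire her, no bid wins. If it hires her in round $e$, a bid wins exactly when it places her after $e$, and it then earns $v_e-c_i$. The truthful bid wins when this amount is positive and loses when it is negative.
\end{proof}

\begin{lem}\label{lem:pay}
The payments of TruPreTar satisfy $\sum_i p_i\le B$, and $b_i\le p_i\le r_j$ for all $(i,j)\in M$.
\end{lem}

\begin{proof}
Throughout each round $e$ we have $|T'|\,v_e\le B'$. This holds at the start, and passing to the next round does not raise $v_e$. After an admission it is the budget test, and a hire subtracts $v_e$ from both sides. At the end it gives $B'\ge0$.

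If $i$ is hired for $j$ in round $e$, then $j$ comes no later than $e$ and $i$ comes after $e$. Thus $b_i\le v_e=p_i\le r_j$.
\end{proof}

Finally, there are $|N|+|T|$ rounds, each with at most $1+|N|+|E|$ maximum matching computations. Together with Lemmas~\ref{lem:ic} and~\ref{lem:pay}, this proves the main theorem.

\begin{thm}\label{thm:main}
TruPreTar runs in polynomial time and satisfies incentive compatibility, budget feasibility, and individual rationality for users and platform.
\end{thm}

\section{Theoretical Guarantee on Revenue}

A task is \emph{refused for lack of budget} if it passes the matching test and fails the budget test. As in the proofs of Lv et al., the budget is \emph{tight} if this happens to some task, and \emph{sufficient} otherwise. We state their large market assumption quantitatively.

\begin{assumption}[Large market]\label{as:large}
For some small $\delta>0$, every task has $r_j\le\delta B$.
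\end{assumption}

\begin{thm}\label{thm:tight}
If a task $j$ fails the budget test, then $R>B-r_j$. In particular, under Assumption~\ref{as:large} a tight budget gives $R>(1-\delta)B$.
\end{thm}

\begin{proof}
Consider the moment of the test. The tasks already assigned are worth at least the amount $B-B'$ paid for them. Each task in $T'$ is worth at least $r_j$ and will be assigned, by rule (c). Hence
\[
R\;\ge\;B-B'+|T'|\,r_j\;>\;B-r_j,
\]
where the last inequality is the failed test.
\end{proof}

Lv et al.\ write this guarantee as $R\ge B$, after deriving $R\ge B-r_j$ and neglecting $r_j$ in a large market. The error term cannot be removed literally. On the complete graph with $k+1$ users of cost $0$ and $k+1$ tasks of value $1$, the budget $B=k+\frac12$ is tight and $R=k$.

\begin{thm}\label{thm:suff}
If the budget is sufficient, then $\OPT\le R+\sum_i p_i\le 2R$.
\end{thm}

\begin{proof}
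Take a matching that attains $\OPT$. Those of its tasks that TruPreTar assigns are worth at most $R$ in total. Let $(i,j)$ be one of its edges with $j$ unassigned. By rule (c), $j$ was not admitted. The budget is sufficient, so $j$ failed the matching test, and by rule (a) user $i$ was no longer active. As $b_i\le r_j$, her round was still to come. She had therefore been hired before round $j$, and rule (b) gives $p_i\ge r_j$.

Different edges have different users, so summing proves the first inequality. The second is individual rationality.
\end{proof}

The factor $2$ cannot be improved. Like Lv et al., we consider deterministic mechanisms and compare two profiles that differ in one cost. Zhang, Wu, and Bei (2018) proved an analogous tight bound for the total value of the winning bidders in their forward auction.

\begin{thm}\label{thm:lower}
Let $\rho<2$. No deterministic mechanism that is incentive compatible and individually rational for users and platform guarantees $\OPT\le\rho R$, even when $B$ exceeds the total value of all tasks.
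\end{thm}

\begin{proof}
Suppose that one does. Take the complete graph on two users and two tasks of values $1+\epsilon$ and $1$, where $\epsilon>0$. When both costs are $1+\epsilon$, we have $\OPT>0$, so some user $x$ is hired. She is paid at least $1+\epsilon$.

Now lower the cost of $x$ to $1$. Her old bid would earn at least $\epsilon$, so her truthful bid must also get her hired for at least $1+\epsilon$. Only the first task allows that payment, and the other user is too expensive for the second task. Thus $R=1+\epsilon$. Giving the second task to $x$ and the first to the other user shows that $\OPT=2+\epsilon$. For small $\epsilon$ the ratio exceeds $\rho$.
\end{proof}

\noindent\textbf{Practical Guideline:} The platform need not know beforehand which case will occur, since every run satisfies $R\ge\min\{\OPT/2,\;B-\max_j r_j\}$. After a run with a sufficient budget, the money spent is an upper bound on the revenue missed.

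\section{Conclusion and Future Work}

Because no user is critical between rounds, TruPreTar is a descending clock auction. Its four properties and its two revenue guarantees follow directly from the clock rules. With a sufficient budget, its factor $2$ is optimal among deterministic, truthful and individually rational mechanisms. Our lower bound does not cover randomized mechanisms judged by expected revenue, and we leave their best ratio for future work.

\section{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\small
\item Ausubel, L. M. 2004. An efficient ascending-bid auction for multiple objects. \emph{American Economic Review} 94(5):1452--1475.
\item Balkanski, E.; Garimidi, P.; Gkatzelis, V.; Schoepflin, D.; and Tan, X. 2022. Deterministic budget-feasible clock auctions. In \emph{SODA}. arXiv:2107.09239.
\item Berge, C. 1957. Two theorems in graph theory. \emph{Proceedings of the National Academy of Sciences} 43(9):842--844.
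\item Bikhchandani, S.; de Vries, S.; Schummer, J.; and Vohra, R. V. 2011. An ascending Vickrey auction for selling bases of a matroid. \emph{Operations Research} 59(2):400--413.
\item Hopcroft, J. E., and Karp, R. M. 1973. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. \emph{SIAM Journal on Computing} 2(4):225--231.
\item Lv, H.; Zhang, C.; Zheng, Z.; Luo, T.; Wu, F.; and Chen, G. 2020. Mechanism design with predicted task revenue for bike sharing systems. In \emph{AAAI}. arXiv:1911.07706.
\item Milgrom, P., and Segal, I. 2020. Clock auctions and radio spectrum reallocation. \emph{Journal of Political Economy} 128(1):1--31.
\item Myerson, R. B. 1981. Optimal auction design. \emph{Mathematics of Operations Research} 6(1):58--73.
\item Peis, B., and Rieken, N. 2024. A simplified analysis of the ascending auction to sell a matroid base. arXiv:2404.12121.
\item Singer, Y. 2010. Budget feasible mechanisms. In \emph{FOCS}. arXiv:1002.2334.
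\item Zhang, C.; Wu, F.; and Bei, X. 2018. An efficient auction with variable reserve prices for ridesourcing. In \emph{PRICAI}.
\end{list}

\end{document}
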